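# Sample points of generic parametric linear matrix inequalities: the optimal worst-case degree is $2^{\Theta(\sqrt t)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear matrix inequalities (LMIs) of size $m$ in $n$ variables, whose coefficients are polynomials of degree at most $d$ in $t$ parameters. The algorithm of Naldi, Safey El Din, Taylor and Wang describes the feasible parameters by testing finitely many sample points. These are algebraic functions of the parameters, of degree $n^{O(m^2)}$. We determine how far this degree can be lowered by any other choice of sample points. For $m=8k-1$, $n=8k^2-2k$ and $t\ge 256k^4$, we construct an open set of inputs on which degree $2^{k^2}$ is necessary. Conversely, every generic input has sample points of degree $2^{O(\sqrt t)}$, whatever $m$, $n$ and $d$ are. The worst case over generic inputs with $t$ parameters is therefore $2^{\Theta(\sqrt t)}$. The upper bound is an existence result, and it fails without genericity already for $t=1$.

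## 1. Introduction

**Problem statement.** A *parametric linear matrix of format* $(m,n,d,t)$, where all four integers are positive, is a matrix $A=A_0+x_1A_1+\dots+x_nA_n$. The $A_i$ are symmetric of size $m$, and their entries are polynomials of degree at most $d$ in $\mathbf y=(y_1,\dots,y_t)$. Coefficients are rational unless stated otherwise. For $y\in\mathbb R^t$, let $A_y$ be the specialization of $A$ at $y$, and put
$$\mathcal S(A_y)=\{x\in\mathbb R^n: A_y(x)\succeq0\},\qquad \mathcal P=\{y\in\mathbb R^t:\mathcal S(A_y)\ne\emptyset\}.$$

For generic $A$, the algorithm of [NSTW] describes a dense subset of $\mathcal P$ in two stages. It first builds zero-dimensional systems over $\mathbb Q(\mathbf y)$ whose real solutions, for almost all $y\in\mathcal P$, include a point of $\mathcal S(A_y)$. It then tests these solutions with Hermite matrices. The degree $\delta$ of a system is the size of these matrices, and it enters the complexity bound as $\delta^{O(t)}$. The following definition covers every possible first stage, since a zero-dimensional system can be put in univariate form without increasing its degree.

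**Definition 1.1.** A *sampling family* for $A$ is a finite list of pairs $(q_j,v_j)$, with $q_j\in\mathbb Q(\mathbf y)[T]$ monic and $v_j\in\mathbb Q(\mathbf y)[T]^n$, that has the following property. For every $y\in\mathcal P$ outside some fixed hypersurface, there are an index $j$ and a real root $\theta$ of $q_j(y,T)$ with $v_j(y,\theta)\in\mathcal S(A_y)$. The *degree* of the family is $\max_j\deg_Tq_j$. We write $\delta(A)$ for the least degree of a sampling family.

**Problem 1.** How large can $\delta(A)$ be when $A$ is generic?

**Prior works.** The bound $\delta(A)\le n^{O(m^2)}$ of [NSTW] extends the exact algorithm of [HNS], whose sample points are critical points on determinantal varieties. The degrees of such points are governed by the algebraic degree of semidefinite programming [NRS]. Fawzi and Safey El Din [FS] proved that the latter is at most $2^{m^2}$, and can reach $2^{m^2/20}$ for large even $m$. This gives no lower bound on $\delta(A)$, because a sample point need not be optimal or of low rank.

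On a compact set of strictly feasible parameters, there is even a polynomial solution [Bl]. On the other hand, Scheiderer's sums of squares [Sc] give rational LMIs that are feasible but have no rational solution. We know of no earlier bound on $\delta(A)$ in terms of $t$ alone.

**Contributions.** Our first result is a lower bound.

**Theorem 1.2.** *Let $k\ge1$, $m=8k-1$ and $n=8k^2-2k$.*

1. *For all $d\ge1$ and $t\ge256k^4$, there is a non-empty Euclidean open set of real parametric linear matrices of format $(m,n,d,t)$ for which every sampling family, even with real coefficients, has degree at least $2^{k^2}$.*
2. *There is a rational $A$ of format $(m,n,1,1)$ with $\delta(A)\ge2^{k^2}$.*

The open set in (1) meets every non-empty Zariski open set in rational points, so no genericity assumption avoids it. Our second result shows that (1) is optimal up to the constant in the exponent, as a function of $m$ and as a function of $t$.

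**Theorem 1.3.** *There is an absolute constant $C$ with the following property. For every format $(m,n,d,t)$, there is a non-empty Zariski open set $\mathcal A$ of parametric linear matrices such that, for all rational $A\in\mathcal A$:*

1. *$\delta(A)\le 2^{C\min(\sqrt t,\;m^2)}$;*
2. *for every $y\in\mathbb R^t$ such that $\mathcal S(A_y)$ is non-empty and bounded, there is $x\in\mathcal S(A_y)$ with $[\mathbb Q(y,x):\mathbb Q(y)]\le2^{C\sqrt t}$.*

Let $\delta_{\rm gen}(t)$ be the least number that bounds $\delta(A)$ for generic $A$ in every format with $t$ parameters. Taking $k=\lfloor t^{1/4}/4\rfloor$ gives
$$2^{(1/16-o(1))\sqrt t}\le\delta_{\rm gen}(t)\le2^{C\sqrt t}.$$
In particular, for fixed $t$ and generic input, the algebraic degree of semidefinite programming can be replaced by a constant. Theorem 1.2(2) shows that genericity is essential for this.

Both theorems concern sample points. Theorem 1.2 does not apply to algorithms that describe $\mathcal P$ by other means. Theorem 1.3 bounds neither the number of pairs $(q_j,v_j)$ nor their degrees in $\mathbf y$, so it does not by itself give a faster algorithm.

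For the lower bound, we encode $k^2$ quadratic equations in a primal–dual pair of size $O(k)$. The pattern of the equations is adapted from Strassen's degeneration of matrix multiplication [St]. For the upper bound, we work at one ordering of $\mathbb Q(\mathbf y)$ at a time. Genericity forces the tensor product of a primal and a dual solution to lie near a rational subspace of dimension at most $t$. This estimate is in the spirit of the strict Thom condition [HMS]. It leads to a Lagrange system in which only $O(\sqrt t)$ unknowns are truly nonlinear.

**Plan of the paper.** Section 2 collects facts on ordered fields and degrees. Section 3 proves Theorem 1.2. Section 4 derives Theorem 1.3 from two propositions, which are proved in Sections 5 and 6.

## 2. Preliminaries

Let $\mathbb S_m$ be the space of symmetric matrices of size $m$. Then $\mathbb L=\mathbb S_m^{n+1}$ is the space of linear matrices $a(x)=a_0+\sum x_ia_i$, and it has dimension $D=(n+1)m(m+1)/2$. All norms are Euclidean, so matrices carry the Frobenius norm. We freely use quantifier elimination, the transfer principle and Sard's theorem [BCR].

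### 2.1 Ordered fields

Let $K$ be an ordered field with real closure $R$. An element of $R$ is *bounded* if its absolute value is less than some integer. The same word applies entrywise to vectors and matrices. We write $\alpha\lesssim\beta$ if $\alpha\le c\beta$ for some positive integer $c$, which may depend on all the data. The symbol $O(\cdot)$ is reserved for absolute constants.

The bounded elements of $K$ form a valuation ring $\mathcal O_K$. A bounded $\alpha\in R$ has a standard part $\operatorname{st}(\alpha)\in\mathbb R$, and $\operatorname{st}$ is an order-preserving ring homomorphism. Every positive element of $R$ exceeds a positive element of $K$. For a subspace $U\subset K^q$, we write $U_R$ for its span in $R^q$. The orthogonal projection onto $U_R$ is bounded and defined over $K$.

**Lemma 2.1.** *Let $U\subset K^q$ be a subspace of dimension $u$.*

1. *$U$ has a basis whose matrix is bounded and contains $I_u$ as a submatrix.*
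2. *For $b\in R^q$ and $\varepsilon\in\mathbb Q_{>0}$, there is a subspace $U'\subset K^q$ of dimension at most $u+1$ with $\operatorname{dist}(b,U'_R)\le\varepsilon\operatorname{dist}(b,U_R)$.*

*Proof.* For (1), apply Cramer's rule to a maximal minor of largest absolute value. For (2), let $f$ be the component of $b$ orthogonal to $U_R$. If $f\ne0$, add to $U$ a vector of $\mathbb Q^q$ within distance $\varepsilon$ of $f/\|f\|$. ∎

**Definition 2.2.** A pair $(v,v')\in R^p\times R^q$ is *$t$-thin* if $v\otimes v'$ is at bounded distance from $N_R$ for some subspace $N\subset K^{p\times q}$ of dimension at most $t$.

Thinness is preserved when the two vectors are exchanged, and when a bounded $K$-linear map is applied to either of them.

### 2.2 Degree bounds

The degree of an affine variety is the sum of the degrees of its geometric components. It satisfies Bézout's inequality $\deg(\Gamma\cap\Gamma')\le\deg\Gamma\cdot\deg\Gamma'$ [He]. To *append* polynomials to $\Gamma$ is to replace $\Gamma$ by their graph over $\Gamma$.

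**Lemma 2.3.** *Let $\Gamma$ be a $K$-irreducible affine variety of dimension $\varrho$.*

1. *Appending one quadratic polynomial multiplies $\deg\Gamma$ by at most $2$.*
2. *Let $\omega$ be a tuple of affine functions with $\dim\overline{\omega(\Gamma)}\le u$. Appending all products of an entry of $\omega$ with a coordinate multiplies $\deg\Gamma$ by at most $\sum_{i\le u}\binom{\varrho}{i}$.*

*In particular, appending all quadratic monomials multiplies $\deg\Gamma$ by at most $2^\varrho$.*

*Proof.* Part (1) is Bézout's inequality. For (2), take the closure of the graph of $\omega$ in a product of two projective spaces. The new variety is an affine part of its Segre image. Its degree is therefore $\sum_i\binom\varrho i d_i$, where $d_i$ counts the points of $\Gamma$ that satisfy $\varrho-i$ general affine equations in the coordinates and $i$ general affine equations in $\omega$. If $i>u$, there are no such points. Otherwise they form a finite linear section of $\Gamma$, so $d_i\le\deg\Gamma$. ∎

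## 3. LMIs with sample points of large degree

### 3.1 A quadratic map

Let $z=(z_{ij})$ be a $k\times k$ array, and let $e_{1-k},\dots,e_{k-1}$ be the standard basis of $\mathbb R^{2k-1}$. Let $X(z)$ be the $(2k-1)\times2k$ matrix with columns
$$\alpha_i=\sum_j z_{ij}e_{i-j}\quad(1\le i\le k),\qquad \beta_j=\sum_i z_{ij}e_{i-j}\quad(1\le j\le k).$$
For $Y\in\mathbb S_{2k}$, let $\Lambda Y$ be its upper right $k\times k$ block. Define
$$\varphi(z)=z-\Lambda\big(X(z)^TX(z)\big),\qquad\text{so that}\qquad \varphi(z)_{ij}=z_{ij}-\sum_{h\in\mathbb Z}z_{i+h,j}\,z_{i,j-h}.$$
Entries with an index out of range are zero.

**Lemma 3.1.** *The map $\varphi:\mathbb C^{k\times k}\to\mathbb C^{k\times k}$ is finite of degree $2^{k^2}$, and it is injective near $0$.*

*Proof.* Let $z\neq 0$, and let $(i,j)$ be the lexicographically last index with $z_{ij}\ne0$. In the sum above, the first factor vanishes for $h>0$ and the second for $h<0$. The sum is thus $z_{ij}^2\ne0$. So the $k^2$ quadratic parts have no common projective zero, and Bézout's theorem gives the first claim. The differential at $0$ is the identity, which gives the second. ∎

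A general fibre of $\varphi$ consists of $2^{k^2}$ distinct points. We fix such a fibre $\varphi^{-1}(s^0)$ and a rational linear form $\ell$ that separates its points.

### 3.2 A primal–dual LMI

The variables are $x=(Y,V,W)$, with $Y\in\mathbb S_{2k}$, $V\in\mathbb S_{2k-1}$ and $W$ of size $(2k-1)\times2k$. There are $n=8k^2-2k$ of them. Define $\Theta(W)\in\mathbb S_{2k}$ by requiring $\langle\Theta(W),Y\rangle=\langle W,X(\Lambda Y)\rangle$ for all $Y$. For a $k\times k$ array $s$, put $X=X(s+\Lambda Y)$, $S=I+2\Theta(W)$ and
$$M_1=\begin{pmatrix}I&X\\X^T&Y\end{pmatrix},\qquad M_2=\begin{pmatrix}V&-W\\-W^T&S\end{pmatrix}.$$
The terms bilinear in $(W,Y)$ cancel in
$$\gamma:=\langle M_1,M_2\rangle=\operatorname{tr}V+\operatorname{tr}Y-2\langle W,X(s)\rangle .$$
Hence $C_s=\operatorname{diag}(M_1,M_2,-\gamma)$ is a linear matrix of size $m=8k-1$, and it depends affinely on $s$. Let $\tau(x)=\ell(\Lambda Y)$.

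**Lemma 3.2.**

1. *Every neighbourhood of $0\in\mathbb R^n$ contains $\mathcal S(a)$ for all $a\in\mathbb L(\mathbb R)$ close enough to $C_0$.*
2. *For all small real $z$ and $s=\varphi(z)$, the set $\mathcal S(C_s)$ is non-empty, and $\tau=\ell(z)-\ell(s)$ on it.*

*Proof.* (1) If $C_0(x)\succeq0$, then $V,Y\succeq0$ and $\operatorname{tr}V+\operatorname{tr}Y\le0$. So $V=0$ and $Y=0$, and then $M_2\succeq0$ gives $W=0$. The same argument shows that the homogeneous part of $C_0$ is positive semidefinite only at $x=0$.

Now let $a^{(i)}\to C_0$ and $x^{(i)}\in\mathcal S(a^{(i)})$. If the $x^{(i)}$ were unbounded, a limit of their directions would contradict the statement on the homogeneous part. Their limit points lie in $\mathcal S(C_0)=\{0\}$, which proves (1).

(2) Put $X=X(z)$ and $Y=X^TX$, so that $s+\Lambda Y=z$. Since $X$ is small, the linear equation $S=I+2\Theta(XS)$ has a symmetric solution close to $I$. With $W=XS$ and $V=XSX^T$, we get $M_1,M_2\succeq0$ and $M_1M_2=0$. Thus $C_s$ is feasible.

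Conversely, any point of $\mathcal S(C_s)$ is small by (1). It therefore has $S\succ0$, and so $\operatorname{rank}M_2\ge2k$. Since $\gamma\le0$, we have $M_1M_2=0$. It follows that $\operatorname{rank}M_1\le2k-1$, that is, $Y=X^TX$. The small array $s+\Lambda Y$ is then mapped to $s$ by $\varphi$, so it equals $z$. ∎

### 3.3 Proof of Theorem 1.2

Consider a sampling family of degree $\delta$ for some $A$. Let $P_j(\mathbf y,T)$ be the characteristic polynomial of $\tau(v_j)$ modulo $q_j$, with denominators cleared. Add to this list a non-zero polynomial in $\mathbf y$ that vanishes on the exceptional hypersurface and at the poles. All the $P_j$ are non-zero and have degree at most $\delta$ in $T$. Moreover,
$$\text{for every }y\in\mathcal P\text{ there is }x\in\mathcal S(A_y)\text{ with }\prod_jP_j(y,\tau(x))=0.\tag{3.1}$$

*Proof of (1).* Since $D\le256k^4\le t$, we may identify $\mathbb C^t$ with $\mathbb L(\mathbb C)\times\mathbb C^{t-D}$ and write $y=(y',y'')$. Let $A^0$ be the parametric linear matrix with $A^0_y=y'$.

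Choose an open ball $\mathbb B\subset\mathbb C^{k\times k}$ centred at $0$ that contains $\varphi^{-1}(s^0)$. Choose an open ball $\mathbb B'\subset\mathbb C^t$ centred at $0$ that contains $(C_{\varphi(z)},0)$ for all $z\in\overline{\mathbb B}$. For real $A$ close enough to $A^0$, the map $y\mapsto(A_y,y'')$ is $C^1$-close to the identity on $2\mathbb B'$. It then has a holomorphic inverse $\psi$ on $\mathbb B'$, which is real at real points. We prove the bound for all such $A$.

Choose a small $b=(b',b'')\in\mathbb R^t$ such that the linear matrix $b'$ has a positive definite constant term, and put
$$y(z,\eta)=\psi\big((C_{\varphi(z)},0)+\eta b\big),\qquad z\in\mathbb B,\quad |\eta|<2 .$$
As $b$ varies, $y(0,1)$ fills a non-empty open subset of $\mathbb R^t$. So we can choose $b$ such that no function $P_j(y(z,\eta),T)$ vanishes identically. Let $H_j(z,T)$ be its first non-zero Taylor coefficient in $\eta$. It is holomorphic in $z\in\mathbb B$ and polynomial of degree at most $\delta$ in $T$. It depends on $z$ only through $\varphi(z)$.

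Fix a small real $z$, and put $s=\varphi(z)$. By Lemma 3.2, $C_s$ has a small feasible point, and $b'$ is positive definite at that point. Hence $A_{y(z,\eta)}=C_s+\eta b'$ is feasible for small $\eta>0$. As $\eta\to0^+$, the points given by (3.1) remain in a compact set and accumulate in $\mathcal S(C_s)$. Dividing by a power of $\eta$ and passing to the limit gives
$$\prod_jH_j\big(z,\ \ell(z)-\ell(\varphi(z))\big)=0 .$$
This holds for all small real $z$. By the identity theorem, one factor, say the $j$-th, vanishes on all of $\mathbb B$.

The points $z$ with $H_j(z,\cdot)=0$ form a nowhere dense set. We can therefore choose $s$ near $s^0$ such that $H_j(z,\cdot)$ is one and the same non-zero polynomial for all $z\in\varphi^{-1}(s)$. This polynomial has the $2^{k^2}$ distinct roots $\ell(z)-\ell(s)$. Hence $\delta\ge2^{k^2}$. ∎

*Proof of (2).* The form $\ell(z)$ is a primitive element of the extension $\mathbb Q(z)/\mathbb Q(\varphi(z))$. Its minimal polynomial $\chi(s,T)$ has degree $2^{k^2}$. By Hilbert's irreducibility theorem, the rational $s$ for which $\chi(s,\cdot)$ stays irreducible are dense in $\mathbb R^{k\times k}$ [La, Ch. 9]. Choose a small such $s$, and put $A=C_s+y_1I$.

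By Lemma 3.2, $\tau$ is constant on $\mathcal S(C_s)$, and its value $\tau_0$ has degree $2^{k^2}$ over $\mathbb Q$. Divide each $P_j$ by the largest possible power of $y_1$, and let $y_1\to0^+$ in (3.1). Then some non-zero polynomial $P_j(0,T)\in\mathbb Q[T]$ vanishes at $\tau_0$. Hence $\delta\ge2^{k^2}$. ∎

## 4. Sample points of small degree

### 4.1 Principles

For $a\in\mathbb L$ and $x=(x_0,\dots,x_n)$, put
$$B_a(x)=\operatorname{diag}\Big(x_0,\ \sum_{i=0}^nx_ia_i\Big).$$
If $B_a(x)\succ0$, then $(x_1,\dots,x_n)/x_0$ is feasible for $a$. Theorem 1.3 rests on the next two propositions.

**Proposition 4.1.** *Let $1\le t\le D$. There are a non-zero polynomial $P$ on $\mathbb L$ and a closed subvariety $\mathcal Z\subset\mathbb L$, empty or of codimension greater than $t$, both defined over $\mathbb Q$, with the following property.*

*Let $K$ be an ordered field. Let $a\in\mathbb L(\mathcal O_K)$ be feasible over $R$, with $P(a)\ne0$ and $\operatorname{st}(a)\notin\mathcal Z$. Then there is $x\in R^{n+1}$ such that $B_a(x)\succ0$ and the pair $(x,B_a(x)^{-1})$ is $t$-thin.*

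**Proposition 4.2.** *There is an absolute constant $C$ with the following property. Let $B$ be a symmetric matrix of linear forms with coefficients in $\mathcal O_K$, and let $t\ge1$. Suppose that $B(x)\succ0$ and that $(x,B(x)^{-1})$ is $t$-thin. Then there is $x'$ with coordinates in $R$ such that $B(x')\succ0$ and $[K(x'):K]\le2^{C\sqrt t}$.*

### 4.2 Proof of Theorem 1.3

Let $P$ and $\mathcal Z$ be given by Proposition 4.1 for $t'=\min(t,D)$. Then $\mathcal Z$ is empty or has codimension greater than $t$. Let $A^h:\mathbb C^{t+1}\to\mathbb L(\mathbb C)$ be the homogenization of $y\mapsto A_y$ in degree $d$. Let $\Pi\subset\mathbb C^{t+1}$ be the union of the hyperplanes on which one coordinate equals $\pm1$.

For each $\hat y\in\Pi$, the linear map $A\mapsto A^h(\hat y)$ is surjective. Since $\dim\Pi=t$, a dimension count gives a non-empty Zariski open set $\mathcal A$ on which

- $A^h(\Pi)\cap\mathcal Z=\emptyset$, and
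- $P\circ A^h$ vanishes identically on no hyperplane of $\Pi$.

Let $A\in\mathcal A$ be rational.

*Proof of (1).* Fix an ordering of $K=\mathbb Q(\mathbf y)$ for which $A$ is feasible over $R$. Put $\lambda=\max(1,|y_1|,\dots,|y_t|)$. The point $\hat y=(1,\mathbf y)/\lambda$ is bounded, and it is a generic point of one hyperplane of $\Pi$. So $a=A^h(\hat y)=\lambda^{-d}A$ satisfies the assumptions of Proposition 4.1.

By Proposition 4.2, $A$ has a feasible point of degree at most $2^{C\sqrt{t'}}$ over $K$. A primitive element gives a pair $(q,v)$ with $\deg q\le2^{C\sqrt{t'}}$ such that $R$ satisfies the sentence
$$\exists\theta:\quad q(\theta)=0\ \wedge\ A(v(\theta))\succeq0.\tag{4.1}$$

The orderings of $K$ form a compact space, in which every sign condition defines an open and closed set [BCR, Ch. 7]. By quantifier elimination, each sentence (4.1) defines an open set of orderings, and so does the infeasibility of $A$. Hence finitely many pairs $(q_j,v_j)$ suffice for all orderings.

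Consider the points $y\in\mathcal P$ at which none of these pairs gives a feasible point. They form a semi-algebraic set defined over $\mathbb Q$. It contains no point with algebraically independent coordinates, since such a point defines an ordering of $K$. It therefore lies in a hypersurface, and $\delta(A)\le2^{C\sqrt{t'}}$.

If $n<m(m+1)/2$, then $D\le m^4$ and (1) follows. Otherwise, shrink $\mathcal A$ so that $A_1,\dots,A_n$ span $\mathbb S_m(\mathbb Q(\mathbf y))$. Then $A(x)=I$ has a solution over $\mathbb Q(\mathbf y)$, and $\delta(A)=1$. ∎

*Proof of (2).* Let $K=\mathbb Q(y)(\eta)$, where $\eta$ is a positive infinitesimal. Take $x^0\in\mathcal S(A_y)$ algebraic over $\mathbb Q(y)$. Choose $b\in\mathbb L(\mathbb Q)$ with $b(x^0)\succ0$ and $P(A_y+\eta b)\ne0$. The two propositions apply to $a=A_y+\eta b$. They give a feasible $x\in R^n$ of degree at most $2^{C\sqrt t}$ over $K$.

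This point is bounded, since otherwise $\operatorname{st}(x/\|x\|)$ would be a non-zero recession direction of $\mathcal S(A_y)$. So $\operatorname{st}(x)\in\mathcal S(A_y)$. Its coordinates lie in the residue field of $K(x)$, whose degree over the residue field $\mathbb Q(y)$ of $K$ is at most $[K(x):K]$. ∎

## 5. Proof of genericity

This section proves Proposition 4.1. We express the tensor in its statement through a logarithmic derivative, and we control the poles of that derivative on a resolution.

### 5.1 A logarithmic derivative

Put $f=\det B_a(x)$ and $\phi=\log f-\frac12\sum x_i^2$. The derivatives of $\phi$ are rational functions. Let $\mathcal C$ be the variety of pairs $(a,x)$ at which $f\ne0$, $\nabla_x\phi=0$ and $\nabla_x^2\phi$ is invertible. The projection $\mathcal C\to\mathbb L$ is étale.

Suppose that a real $a$ is strictly feasible. Then $\phi$ attains a maximum on the cone $\{B_a(x)\succ0\}$, and its Hessian there is negative definite. So there is $(a,x)\in\mathcal C$ with $B_a(x)\succ0$. By transfer, the same holds over every real closed field.

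Write $M=(\sum x_ia_i)^{-1}$. The equations of $\mathcal C$ are
$$x_0=1/x_0+\langle a_0,M\rangle,\qquad x_i=\langle a_i,M\rangle\quad(1\le i\le n).\tag{5.1}$$
They imply $\sum x_i^2=m+1$, and hence $\sum x_i\,dx_i=0$. Therefore, on $\mathcal C$,
$$\frac{df}{f}=\sum_{i=0}^nx_i\,dx_i+\sum_{i=0}^n\langle x_iM,da_i\rangle=\sum_{i=0}^n\langle x_iM,da_i\rangle.\tag{5.2}$$

Choose a non-zero rational polynomial $P$ such that $\mathcal C\to\mathbb L$ is finite over $\{P\ne0\}$. We also require $P$ to vanish at all real $a$ that are feasible but not strictly feasible. This is possible because these $a$ form a semi-algebraic set over $\mathbb Q$ with empty interior, as one sees by adding $\varepsilon I$ to $a_0$.

### 5.2 The exceptional set

By Hironaka's theorem [Hi], there is a proper birational morphism $\pi:\mathcal X\to\mathbb L$ over $\mathbb Q$ with three properties: $\mathcal X$ is smooth, $\pi$ is an isomorphism over $\{P\ne0\}$, and the reduced preimage $E$ of $\{P=0\}$ is a divisor with simple normal crossings.

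Let $\Omega=\Omega^1_{\mathcal X}(\log E)$. This is a vector bundle of rank $D$. In local coordinates in which $E=\{z_1\cdots z_r=0\}$, it has the basis $dz_1/z_1,\dots,dz_r/z_r,dz_{r+1},\dots,dz_D$. Let $\mathcal X_t$ be the closed set on which $\pi^*\Omega^1_{\mathbb L}\to\Omega$ has rank less than $D-t$, and put $\mathcal Z=\pi(\mathcal X_t)$.

**Lemma 5.1.** *The set $\mathcal Z$ is closed. It is empty or has codimension greater than $t$.*

*Proof.* It is closed because $\pi$ is proper. Partition $\mathcal X$ into the smooth strata defined by the components of $E$. The values at a point of the vector fields dual to $\Omega$ span the tangent space of the stratum through that point. So the rank in question is the rank of the differential of $\pi$ restricted to the stratum. By Sard's theorem, the set where this rank is less than $D-t$ has an image of dimension less than $D-t$. ∎

**Lemma 5.2.** *Let $\mathcal X'\subset\mathcal X$ be an affine open set on which $\Omega$ has a basis $\theta_1,\dots,\theta_D$. Write $df/f=\sum h_j\theta_j$ on the part of $\mathcal C$ above $\mathcal X'\setminus E$. Then every $h_j$ is integral over $\mathbb Q[\mathcal X']$.*

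*Proof.* The covering is finite and étale, so the characteristic polynomial of $h_j$ has coefficients that are regular on $\mathcal X'\setminus E$. Since $\mathcal X'$ is smooth, it suffices to show that they have no pole at a general complex point of $E\cap\mathcal X'$.

Near such a point, $E=\{z_1=0\}$. Both $f$ and $1/f$ are regular on $\mathcal C$. Hence each branch of $f$ has the form $z_1^\alpha g$, where $\alpha\in\mathbb Q$ and $g$ is a holomorphic unit in $(z_1^{1/e},z_2,\dots,z_D)$ for some $e\ge1$. The coefficients of $df/f$ in the basis $dz_1/z_1,dz_2,\dots,dz_D$ are thus locally bounded. The same then holds for all branches of $h_j$, and for their symmetric functions. ∎

*Proof of Proposition 4.1.* Since $P(a)\ne0$, the linear matrix $a$ is strictly feasible over $R$. Choose $(a,x)\in\mathcal C(R)$ with $B_a(x)\succ0$.

By the valuative criterion of properness, $a$ lifts to a morphism $\operatorname{Spec}\mathcal O_K\to\mathcal X$. The image of the closed point lies outside $\mathcal X_t$, because $\operatorname{st}(a)\notin\mathcal Z$. On an affine neighbourhood $\mathcal X'$ of this image, we can therefore choose a basis of $\Omega$ in which $\theta_{t+1},\dots,\theta_D$ are differentials of coordinates of $\mathbb L$.

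Since $\mathcal O_K$ is local, evaluation at $a$ maps $\mathbb Q[\mathcal X']$ into $\mathcal O_K$. By Lemma 5.2, each $h_j(a,x)$ is a root of a monic polynomial with bounded coefficients, so it is bounded.

Express all forms in the coordinate differentials of $\mathbb L$. Then $\theta_1(a),\dots,\theta_t(a)$ lie in $K^D$, and the vector $\sum_{j>t}h_j(a,x)\theta_j(a)$ is bounded. By (5.2), the pair $(x,M)$ is $t$-thin.

Finally, $B_a(x)^{-1}=\operatorname{diag}(1/x_0,M)$, and (5.1) gives
$$x_i/x_0=x_ix_0-\langle a_0,x_iM\rangle .$$
The vector $x$ is bounded. So, up to a bounded term, $x\otimes B_a(x)^{-1}$ is the image of $x\otimes M$ under a bounded $K$-linear map. Hence $(x,B_a(x)^{-1})$ is $t$-thin. ∎

## 6. Degree analysis

This section proves Proposition 4.2.

### 6.1 Eliminating coordinates of a thin pair

The next lemma uses $2u$ auxiliary numbers to eliminate all but $t/u$ coordinates of one vector. Only the product of the two errors is controlled, which is enough for a bilinear map.

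**Lemma 6.1.** *Let $(v,v')\in R^p\times R^q$ be $t$-thin, let $u\ge1$ be an integer, and let $\varepsilon\in\mathbb Q_{>0}$. There exist*

- *a set $J\subset\{1,\dots,p\}$ with $|J|\le t/u$, and a vector $w\in R^{2u}$,*
- *a matrix $H\in K^{q\times2u}$, and a $p\times p$ matrix $S$ of affine forms over $K$ in $2u$ variables,*

*with the following properties. The matrix $S(w)$ is invertible. The matrix $G=S(w)^{-1}\iota$ is bounded, where $\iota:R^J\to R^p$ is the inclusion. Moreover,*
$$\|v-Gv_J\|\cdot\|v'-Hw\|\le\varepsilon .$$

*Proof.* If $p\le t/u$, take $J=\{1,\dots,p\}$ and $S=I$. Assume from now on that $p>t/u$.

Let $\mathcal D$ be the set of distances $\operatorname{dist}(v',U_R)$, where $U$ ranges over the subspaces of $K^q$ of dimension less than $u$. If $0\in\mathcal D$, we can arrange $Hw=v'$, and we take $J=\emptyset$ and $S=I$. Assume also that $0\notin\mathcal D$.

*Independent linear forms.* Call a non-zero $\ell\in K^q$ *small* if $q|\langle\ell,v'\rangle|<\rho\|\ell\|$ for every $\rho\in\mathcal D$. Take a maximal family of pairwise orthogonal small vectors, and let $U$ be its orthogonal complement. Then $\operatorname{dist}(v',U_R)<\rho$ for every $\rho\in\mathcal D$, so $\dim U\ge u$. By maximality, no vector of $U$ is small.

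Choose a basis $\ell_1,\dots,\ell_u$ of a $u$-dimensional subspace of $U$ as in Lemma 2.1(1), and put $\xi_i=\langle\ell_i,v'\rangle$. Since $\|\sum\gamma_i\ell_i\|\ge\|\gamma\|$, we obtain:
$$\text{for each }\gamma\in K^u\setminus\{0\}\text{ there is }\rho\in\mathcal D\text{ with }q|\langle\gamma,\xi\rangle|\ge\rho\|\gamma\|.\tag{6.1}$$
The pair $(v,\xi)$ is $t$-thin. Let $N\subset K^{p\times u}$ be a subspace that shows this.

*Elimination.* Start with $J=\{1,\dots,p\}$, and repeat the following while $|J|u>t$. By a dimension count, there is a non-zero $Q\in K^{p\times u}$ that is supported on the rows in $J$ and orthogonal to $N$. Scale it so that its largest entry has absolute value $1$. The vector $g=Q\xi$ is supported on $J$, and
$$\langle g,v\rangle=\langle Q,v\otimes\xi\rangle$$
is bounded. By (6.1), an entry $g_i$ of largest absolute value satisfies $|g_i|\ge\rho/q$ for some $\rho\in\mathcal D$. Take $g$, viewed as a vector of linear forms in $\xi$, as the $i$-th row of $S$. Then remove $i$ from $J$.

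At the end, complete $S$ with the rows of the identity matrix indexed by $J$. Divide each row of $S(\xi)$ by its diagonal entry, and call the result $\tilde S$. In the order of removal, $\tilde S$ is unitriangular with entries in $[-1,1]$. So $\tilde S^{-1}$ is bounded, and so is $G=\tilde S^{-1}\iota$.

The entries of $\tilde S(v-Gv_J)$ are zeros and the quotients $\langle g,v\rangle/g_i$. Hence $\|v-Gv_J\|\lesssim1/\rho$, where $\rho$ is the least of the finitely many elements of $\mathcal D$ used above.

Since $\rho\in\mathcal D$, Lemma 2.1(2) gives a subspace $U'\subset K^q$ of dimension at most $u$ and a vector $h\in U'_R$ with $\|v-Gv_J\|\,\|v'-h\|\le\varepsilon$. Let $w$ consist of $\xi$ and the coordinates of $h$ in a basis of $U'$, padded with zeros. Choose $H$ so that $Hw=h$. ∎

### 6.2 A Lagrange system

Let $B$ and $x$ be as in Proposition 4.2, and put $Y=B(x)^{-1}$.

**Reduction to $t+1$ coordinates.** Consider the column of $x\otimes Y$ that corresponds to an entry of $Y$ of largest absolute value. It shows that $\operatorname{dist}(x,U_R)\lesssim1/\|Y\|$ for a $K$-subspace $U$ of dimension at most $t$. Symmetrically, $\operatorname{dist}(Y,U'_R)\lesssim1/\|x\|$ with $\dim U'\le t$. By Lemma 2.1(2), one more dimension in each subspace makes these distances at most $\varepsilon/\|Y\|$ and $\varepsilon/\|x\|$, for any prescribed rational $\varepsilon>0$.

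Let $\tilde x$ and $\tilde Y$ be the orthogonal projections onto the enlarged subspaces. For small $\varepsilon$, we have $\|B(\tilde x)\tilde Y-I\|\le1/10$. We also have $\|B(\cdot)Y-I\|<1$ on the segment from $x$ to $\tilde x$. So $B$ is invertible on this segment, and $B(\tilde x)\succ0$.

Take coordinates on both subspaces as in Lemma 2.1(1), and keep the name $B$ for its restriction. We obtain a $t$-thin pair $(v_0,v_1)\in V_0\times V_1$, where $V_j=R^{p_j}$ and $p_0,p_1\le t+1$. We also obtain a bilinear map $\mu(v,v')=B(v)B'(v')$ with coefficients in $\mathcal O_K$, such that
$$B(v_0)\succ0,\qquad\|\mu(v_0,v_1)-I\|\le1/10 .$$
We allow the two arguments of $\mu$ to be written in either order. Fix an integer $\beta\ge1$ with $\|\mu(v,v')\|\le\beta\|v\|\|v'\|$.

**Successive eliminations.** Let $L\ge1$ be the least integer with $2^L\ge\sqrt t$. For $l=1,\dots,L$, apply Lemma 6.1 to $(v_{l-1},v_l)$ with $u=2^l$, and give its output the index $l$. Put $v_{l+1}=(v_{l-1})_{J_l}\in V_{l+1}=R^{J_l}$. The pair $(v_l,v_{l+1})$ is again $t$-thin, so the process can continue. For all $j$,
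$$p_j:=\dim V_j\le4t/2^j .$$
Define
$$e_l=v_{l-1}-G_lv_{l+1},\quad h_l=H_lw_l\quad(1\le l\le L),\qquad e_{L+1}=v_L,\quad e_{L+2}=v_{L+1}.$$

The matrix $G_i$ maps $V_{i+1}$ to $V_{i-1}$. The *lift* $\hat g$ of a vector $g\in V_j$ is obtained by applying $G_{j-1},G_{j-3},\dots$ until one reaches $V_0$ or $V_1$. Thus
$$\hat v_j=\hat e_{j+1}+\hat e_{j+3}+\cdots.\tag{6.2}$$
The lifts of $e_l$, $v_l$ and $h_l$ use only the bounded matrices $G_i$ with $i<l$. By the choice of $\varepsilon$ at step $l$, we can therefore make $\|\hat e_l\|\,\|\hat v_l-\hat h_l\|$ smaller than any prescribed positive rational number.

Now regard the $\hat e_l$ and $\hat h_l$ as variables, and define $\hat v_j$ by (6.2). Put
$$r=\sum_{l=1}^L\mu(\hat e_l,\hat h_l)+\mu(\hat e_{L+1},\hat e_{L+2})-I,\qquad F=4\|r\|^2+4L\beta^2\sum_{l=1}^L\|\hat e_l\|^2\|\hat v_l-\hat h_l\|^2 .$$
Telescoping with $\hat v_{l-1}=\hat e_l+\hat v_{l+1}$ gives the identity
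$$\mu(\hat v_0,\hat v_1)-I=r+\sum_{l=1}^L\mu(\hat e_l,\hat v_l-\hat h_l).$$
It has two consequences. First, we can arrange $F<1/8$ at the point constructed above. Second, by the Cauchy–Schwarz inequality, $F<1$ implies $\|\mu(\hat v_0,\hat v_1)-I\|<1$. So, at every point,
$$F<1\ \Longrightarrow\ B(\hat v_0)\text{ is invertible}.\tag{6.3}$$

**The system.** Let $\zeta$ be the tuple of unknowns formed by the $w_l$, the $e_l$, and all the vectors produced in lifting each $e_l$ and each $h_l=H_lw_l$. Each step $g'=G_ig$ of a lift is encoded by the block of $p_{i-1}$ equations
$$S_i(w_i)\,g'-\iota_ig=0.\tag{6.4}$$
Write $\mathbf g(\zeta)=0$ for all these equations, and $\zeta^0$ for the solution constructed above. Choose $\eta\in K_{>0}$ with $\eta\|\zeta^0\|^2<1/8$. With multipliers $\nu$, define the polynomial
$$\mathcal L(\zeta,\nu)=F+\eta\|\zeta\|^2+\langle\nu,\mathbf g(\zeta)\rangle ,$$
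whose coefficients lie in $K$.

**Lemma 6.2.** *For some vector $c$ over $K$, the square system $\nabla\mathcal L=c$ has a solution $\sigma$ over $R$ with the following properties: the Jacobian matrix of the system and all the $S_i(w_i)$ are invertible at $\sigma$, and $B(\hat v_0)\succ0$.*

*Proof.* Write $c=(c',c'')$ according to $(\zeta,\nu)$. By Sard's theorem and a dimension count, the following hold for all $c$ outside a hypersurface:

- $c''$ is a regular value of $\mathbf g$;
- $c$ is a regular value of $\nabla\mathcal L$;
- $c$ is not the image under $\nabla\mathcal L$ of a point at which some $S_i(w_i)$ is singular.

Such a $c$ can be chosen over $K$ and arbitrarily small.

Put $F_1=F+\eta\|\zeta\|^2-\langle c',\zeta\rangle$. We may assume $\|c'\|^2\le\eta$, which gives $F_1\ge F-1/4$. The equations (6.4) can be solved successively near $\zeta^0$. So, for small $c$, the smooth variety $\{\mathbf g=c''\}$ has a point with $F_1<1/2$ and $B(\hat v_0)\succ0$.

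The semi-algebraic set
$$\{\mathbf g=c'',\quad F_1\le1/2,\quad B(\hat v_0)\succeq0\}$$
is closed and lies in a ball of some radius in $R$. Hence $F_1$ attains a minimum on it. At a minimizer, $F_1<1/2$ and $F<1$, so $B(\hat v_0)\succ0$ by (6.3). The minimizer is therefore a critical point of $F_1$ on $\{\mathbf g=c''\}$. Together with its Lagrange multipliers, it is the required $\sigma$. ∎

### 6.3 Bound on the degree

*Proof of Proposition 4.2.* By Lemma 6.2, it suffices to show that $[K(\sigma):K]\le2^{O(\sqrt t)}$. We introduce the unknowns and equations of $\nabla\mathcal L=c$ gradually, in the order used in reverse differentiation [BS]. An equation is imposed only when all its unknowns are present.

The equations imposed so far have independent differentials at $\sigma$. Their zero set thus has a unique $K$-irreducible component through the projection of $\sigma$. Its dimension is the number of unknowns minus the number of equations. Let $\Gamma$ be this component, together with the polynomials appended so far.

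Introducing unknowns leaves $\deg\Gamma$ unchanged. We only impose equations that are affine in the current coordinates, which cannot increase $\deg\Gamma$. So the degree grows only through Lemma 2.3.

For $1\le i\le L$, a *move of level $i$* is an application of Lemma 2.3(2) with $\dim\Gamma=O(t/2^i)$ and $u=O(2^i)$. When $\dim\Gamma=O(t/2^i)$, a block (6.4), with its perturbed right-hand side, needs one such move: introduce $g'$, append the products with $w_i$, and impose the block. This leaves $\dim\Gamma$ unchanged. We proceed in five stages.

*Stage 1.* Introduce $w_1,\dots,w_L,e_{L+1},e_{L+2}$. The dimension is
$$\varrho_0\le2^{L+2}+p_L+p_{L+1}=O(\sqrt t),$$
which is $O(t/2^i)$ for all $i\le L$. Impose the blocks that lift $h_1,\dots,h_L,e_{L+1},e_{L+2}$. The $S_i(w_i)$ are invertible at $\sigma$. So from now on, $\hat h_l$ is a rational function of $w_1,\dots,w_l$ on $\Gamma$, and its image has dimension at most $2^{l+2}$.

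*Stage 2.* For $l=L,L-1,\dots,1$, introduce $e_l$. The dimension becomes
$$\varrho_0+p_{l-1}+\dots+p_{L-1}=O(t/2^l).\tag{6.5}$$
Impose the blocks that lift $e_l$, all of which have level less than $l$. Then append the products with $\hat h_l$, which is a move of level $l$. At the end of this stage, $r$ is affine in the coordinates.

*Stage 3.* Append the $2L$ quadratic polynomials $\|\hat e_l\|^2$ and $\|\hat v_l-\hat h_l\|^2$, and then their products with all coordinates. Since $\dim\Gamma=O(t)$, this multiplies the degree by at most $2^{O(L^2)}$. The partial derivatives of the second term of $F$ are now affine.

*Stage 4.* For $l=1,2,\dots,L$, do the following. At the start, the dimension is given by (6.5). Append the products with $\hat h_l$ again, which is a move of level $l$. Since $r$ is affine, this makes $\partial F/\partial\hat e_l$ affine.

Next, run backwards through the blocks that lift $e_l$, starting from $\hat e_l$. Consider a block (6.4) with multiplier $\nu'$. The equation for $\partial\mathcal L/\partial g'$ says that $S_i(w_i)^T\nu'$ equals an affine function of the coordinates already present. Introduce $\nu'$, make one move of level $i$, and impose this equation.

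Finally, impose the equation for $\partial\mathcal L/\partial e_l$, which is now affine. This lowers the dimension by $p_{l-1}$.

*Stage 5.* The dimension is again $\varrho_0$. Append all quadratic monomials, which makes the remaining partial derivatives of $F$ affine. Run backwards through the blocks that lift $h_1,\dots,h_L,e_{L+1},e_{L+2}$, as in Stage 4.

Only the equations for the derivatives with respect to $w_1,\dots,w_L,e_{L+1},e_{L+2}$ remain. They have degree at most $2$ in the coordinates. Append all quadratic monomials once more, and impose them.

Now $\Gamma$ is the set of conjugates of $\sigma$, so $\deg\Gamma=[K(\sigma):K]$. Stage 3 and the two sets of quadratic monomials contribute a factor of at most $2^{O(L^2)}4^{\varrho_0}=2^{O(\sqrt t)}$.

It remains to account for the moves. Put $j=L-i$. Only $O(j+1)$ lifts pass through $G_i$, so there are $O(j+1)$ moves of level $i$. In each of them, $\dim\Gamma\le\kappa2^j\sqrt t$ and $u\le\kappa2^{-j}\sqrt t$, for an absolute constant $\kappa$. The inequality $\sum_{s\le u}\binom\varrho s\le(e\varrho/u)^u$, valid for $u\le\varrho$, shows that such a move adds $O((j+1)2^{-j}\sqrt t)$ to $\log\deg\Gamma$. Hence
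$$\log[K(\sigma):K]=O\Big(\sqrt t\,\sum_{j\ge0}(j+1)^22^{-j}\Big)=O(\sqrt t).\qquad∎$$
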